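\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.2cm,right=2.2cm,top=2cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title[A short proof for the stochastic Bouligand Landweber iteration]
{A Short Pathwise Convergence Proof for the Stochastic Data-Driven
Bouligand Landweber Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the regularization theorem of Bajpai,
Mittal and Giri for the stochastic data-driven Bouligand Landweber iteration.
We work under their boundedness, tangential cone, compactness and parameter
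conditions on a ball around a solution. Steps at which the sampled residual
is at the noise level are either absent or skipped; they may also be performed
if the starting point is interior and the \textit{a-priori} stopping rule is
used. As the noise tends to zero, every subsequence of the stopped iterates has
a further subsequence that converges strongly to a solution, almost surely and
in mean square. If the solution is unique, the whole sequence converges almost
surely. The proof treats one sequence of indices at a time, and a single
telescoping identity turns a weak cluster point into a strong one. The
exceptional null set is explicit, and three of the original hypotheses are not
needed.
\end{abstract}

\maketitle

\noindent\textbf{AMS Subject Classifications}: 47J06, 65J15, 65J20

\section{Introduction}

Let $U$ and $Y$ be real Hilbert spaces. We are concerned with the ill-posed
system
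\begin{equation}\label{system}
F_i(u)=y_i^\dagger,\qquad i=0,1,\dots,P-1,
\end{equation}
in which the operators $F_i:U\to Y$ need not be differentiable. The right-hand
sides are known only through measurements $y_i^\delta$ with
$\|y_i^\delta-y_i^\dagger\|\le\delta_i$, and we put $|\delta|=\max_i\delta_i$.

For smooth operators, the standard analysis of the Landweber iteration is that
of Hanke, Neubauer and Scherzer \cite{HNS}. It shows that the error decreases,
that the exact-data iterates form a Cauchy sequence, and that each iterate
depends continuously on the data. Aspri et al.\ \cite{ABOS} extended it to an
iteration with a term learned from training data, and Jin et al.\ \cite{JZZ}
extended it to stochastic gradient descent. Continuous dependence is lost when
the derivative is replaced by a Bouligand subderivative. Clason and Nhu
\cite{CN} overcame this by extracting limits of the noisy iterates through
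compactness. They derived a perturbed recursion for these limits, and repeated
the descent and Cauchy arguments for that recursion.

Bajpai, Mittal and Giri \cite{BMG} combined these developments in the
\emph{stochastic data-driven Bouligand Landweber iteration} (SDBLI)
\begin{equation}\label{method}
u_{k+1}^\delta=u_k^\delta
-\omega_kG_{i_k}(u_k^\delta)^*\big(F_{i_k}(u_k^\delta)-y_{i_k}^\delta\big)
-\lambda_kM_{i_k}'(u_k^\delta)^*\big(M_{i_k}(u_k^\delta)-y_{i_k}^\delta\big),
\end{equation}
started at $u_0^\delta=u_0$. The indices $i_k$ are independent and uniform on
$\{0,\dots,P-1\}$, $G_i(u)$ is a Bouligand subderivative of $F_i$ at $u$, and
$M_i$ is a surrogate for $F_i$ built from training pairs. Their step sizes obey
\begin{equation}\label{rule}
\omega_k\in[\omega,\Omega]\ \text{ if }\
\|F_{i_k}(u_k^\delta)-y_{i_k}^\delta\|>\tau\delta_{i_k},
\qquad \omega_k=0\ \text{ otherwise},
\end{equation}
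and the stopping index $k(\delta)$ is chosen \textit{a priori}. For step sizes
in $[\omega,\Omega]$ the stopping rule reads
\begin{equation}\label{apriori}
k(\delta)\to\infty,\qquad k(\delta)|\delta|^2\to0\qquad\text{as }\delta\to0.
\end{equation}
Their main result \cite[Theorem 2]{BMG} is that, under the conditions recalled
in Section \ref{sec:ass}, the stopped iterates converge almost surely to
solutions along subsequences, and along the whole sequence if the solution is
unique. The proof carries out the scheme of \cite{CN} in expectation.

Among later works, Real et al.\ \cite{RSW} use the mean-square Cauchy argument
for a mini-batch method, and Gu and Jin \cite{GJ} analyze a heavy ball method
path by path on an event of probability one. Both assume that the derivative,
or its substitute, is continuous, so their results do not cover
\eqref{method}. A different, damped, stochastic iteration for non-smooth
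problems is studied in \cite{BMG2}.

Our purpose is to give a simpler proof of \cite[Theorem 2]{BMG}; see Theorem
\ref{thm:main} and Remark \ref{rem:compare}. It differs from the original in
three ways.

1. We pass to the limit in scalar inequalities and never in the recursion. The
remainder terms, their five estimates and the second descent computation in
\cite[Lemmas 3--5]{BMG} disappear, and so does the extra smallness condition
which that computation requires.

2. We do not show that any sequence is Cauchy. It is enough to find one
solution that is a strong cluster point, and the single estimate \eqref{key}
provides it. The same lemma gives convergence for exact data.

3. We use no conditional expectations. The argument works for every sequence of
indices in one explicit set of probability one. This also completes the case of
a unique solution: if the null set were allowed to depend on the subsequence,
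the subsequence principle would give only convergence in probability.

Several ingredients are borrowed. The estimates of Proposition \ref{prop:step}
are those of \cite{HNS}, with the data-driven term handled as in
\cite{ABOS,BMG}. Extracting limits by compactness, and returning to the stopped
iterates by monotonicity, comes from \cite{CN}. Bounding the full residual over
one cycle is customary for Kaczmarz methods \cite{HLS}. Our condition on the
indices is a special case of the quasi-normality introduced for alternating
projections by Melo et al.\ \cite{MCB}, in the form given by Thimm
\cite[Proposition 2.1]{Th}. Selecting times at which the current residual is
small compared with the reciprocal of the sum of the earlier ones is a device
of Boyle and Dykstra \cite{BD} and Jones \cite{Jo}. What we contribute is the
way these are combined.

Section \ref{sec:pre} fixes the notation and the set of index sequences.
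Section \ref{sec:ass} contains the hypotheses and the one-step estimates,
Section \ref{sec:exact} the main lemma and the exact-data theorem, and Section
\ref{sec:reg} the regularization theorem. Section \ref{sec:ex} gives an example
concerning steps at the noise level, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Fix a solution $u^\dagger$ of \eqref{system} and a radius $\sigma>0$. We write
\[
B=\{u\in U:\|u-u^\dagger\|\le\sigma\},\qquad
R_i(u)=\|F_i(u)-y_i^\dagger\|,\qquad R=\sum_{i=0}^{P-1}R_i,
\]
and $\D=\{u\in B:R(u)=0\}$ is the set of solutions in $B$. Weak convergence is
denoted by $\rightharpoonup$, and $t^+=\max\{t,0\}$. A \emph{path} is a
realization $(i_0,i_1,\dots)$ of the indices. The same path is used for all
noise levels.

\begin{defi}[Admissible path]
For a given path, let
\[
T=\big\{\ell\in\{P,2P,3P,\dots\}:\
(i_\ell,i_{\ell+1},\dots,i_{\ell+P-1})=(0,1,\dots,P-1)\big\}.
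\]
The path is \emph{admissible} if $\sum_{\ell\in T}1/\ell=\infty$.
\end{defi}

\begin{lem}\label{lem:paths}
Almost every path is admissible.
\end{lem}

\begin{proof}
The events $\{jP\in T\}$, $j\ge1$, are independent and have probability
$P^{-P}$. By the strong law of large numbers, $T$ almost surely has positive
density. Its $j$-th element is then $O(j)$, so the series diverges.
\end{proof}

\section{Stochastic data-driven Bouligand Landweber iteration}

Consider noise levels $\delta_n=(\delta_{0,n},\dots,\delta_{P-1,n})$ with
$|\delta_n|\to0$, corresponding data $y^n$, and deterministic stopping indices
$K_n$. Zero noise is allowed. Let $u_k^n$ be the iterates \eqref{method} for
the data $y^n$, and let
\[
r_k^n=\|F_{i_k}(u_k^n)-y_{i_k}^n\|.
\]
The parameters $\omega_k,\lambda_k$ may be any functions of $n$ and
$i_0,\dots,i_k$ that satisfy the conditions below. Thus, as in \cite{BMG}, the
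iterate $u_k^n$ depends on the path only through $i_0,\dots,i_{k-1}$.

\subsection{Assumptions}\label{sec:ass}

The constants $L_F,L_M,\mu>0$, $\Omega\ge\omega>0$ and $\tau\ge1$ are fixed.
The following conditions are imposed for all $i$ and $n$, on all paths, and for
all $k<K_n$.

\begin{itemize}
\item[(H1)] For $u\in B$, the linear operators $G_i(u):U\to Y$ and the
Fr\'echet derivatives $M_i'(u)$ satisfy $\|G_i(u)\|\le L_F$ and
$\|M_i'(u)\|\le L_M$.

\item[(H2)] For $u,v\in B$,
\[
\|F_i(u)-F_i(v)-G_i(u)(u-v)\|\le\mu\|F_i(u)-F_i(v)\|.
\]

\item[(H3)] We have $0\le\omega_k\le\Omega$, and $\omega_k\ge\omega$ whenever
$r_k^n>\tau\delta_{i_k,n}$. There are constants $C_M^n,C_\lambda^n>0$ with
$\|M_i(u)-y_i^n\|\le C_M^n$ on $B$ and
\begin{gather*}
0\le\lambda_k\le C_\lambda^n(r_k^n)^2,\qquad \lambda_kL_MC_M^n\le\sigma,\\
\omega(1-\mu-L_F^2\Omega)\ge
2\sigma L_MC_M^nC_\lambda^n+(1+\mu)\Omega/\tau .
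\end{gather*}

\item[(H4)] We have $K_n\to\infty$, and one of the following holds:
\begin{itemize}
\item[(a)] $u_0\in B$, and $u_{k+1}^n=u_k^n$ whenever
$r_k^n\le\tau\delta_{i_k,n}$;
\item[(b)] $\|u_0-u^\dagger\|<\sigma$, and $K_n|\delta_n|^2\to0$.
\end{itemize}

\item[(H5)] There are Banach spaces $Z_1,Z_2$, compactly embedded in $U$, such
that the operators $G_i(u)^*:Y\to Z_1$ and $M_i'(u)^*:Y\to Z_2$ are bounded
uniformly in $u\in B$.
\end{itemize}

\begin{rema}\label{rem:compare}
The hypotheses of \cite[Theorem 2]{BMG} imply (H1)--(H5). Indeed, (H1), (H2)
and (H5) are (A2), (A4) and (A5) there, and (H3) follows from \eqref{rule} and
the hypotheses of \cite[Proposition 1]{BMG}. That theorem takes $u_0\in B$ and
all $\omega_k\in[\omega,\Omega]$. By \eqref{rule}, every step then has
$r_k^n>\tau\delta_{i_k,n}$, as is used in the proof of
\cite[Proposition 1]{BMG}, and so (H4)(a) holds. We do not need the complete
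continuity (A1), the lower bound (A3), or the condition $C_H\le0$ of
\cite[Lemma 5]{BMG}.
\end{rema}

\begin{rema}\label{rem:noise}
Condition (H4) also admits steps with $r_k^n\le\tau\delta_{i_k,n}$. Case (a)
allows any number of them if they are skipped. Case (b) covers two broader
readings of \cite{BMG} under the rule \eqref{apriori}: the data-driven term may
stay active when \eqref{rule} gives $\omega_k=0$, or \eqref{rule} may be
replaced by $\omega_k\in[\omega,\Omega]$ for all $k$. Under these readings the
conclusion can fail for $u_0$ on the boundary of $B$; see Section \ref{sec:ex}.
\end{rema}

Define $a$, $c$ and $\kappa$ by
\[
a=1-\mu-L_F^2\Omega,\qquad c=2(1+\mu)\Omega/\tau,\qquad
4\sigma\kappa=2\omega a-c .
\]
By (H3), $0<a<1$ and $0<L_MC_M^nC_\lambda^n\le\kappa$. In particular $\mu<1$.
Below, $C$ denotes constants that depend only on $P$, $\sigma$ and the fixed
constants above.

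For $u,v\in B$, (H2) gives
\begin{equation}\label{cone}
(1-\mu)\|F_i(u)-F_i(v)\|\le\|G_i(u)(u-v)\|\le(1+\mu)\|F_i(u)-F_i(v)\|.
\end{equation}
By (H1), each $F_i$, and hence each $R_i$, is therefore Lipschitz on $B$.
Moreover,
\begin{equation}\label{closed}
v_j\in B,\quad v_j\rightharpoonup z,\quad R(v_j)\to0
\qquad\Longrightarrow\qquad z\in\D.
\end{equation}
To see this, note that $z\in B$ and use \eqref{cone} with $u=u^\dagger$. The
upper bound gives $G_i(u^\dagger)(u^\dagger-v_j)\to0$, so that
$G_i(u^\dagger)(u^\dagger-z)=0$. The lower bound then gives $R_i(z)=0$.

The next proposition collects the estimates for a single step. Put $\gamma_n=0$
in case (H4)(a) and $\gamma_n=2\omega\tau^2|\delta_n|^2$ in case (H4)(b). In
both cases $K_n\gamma_n\to0$.

\begin{prop}\label{prop:step}
Assume \textup{(H1)--(H4)}. Let $k<K_n$ and $u_k^n\in B$, and write $r=r_k^n$.
Then, for all $v\in B$ and $z\in\D$,
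\begin{equation}\label{incr}
\|u_{k+1}^n-u_k^n\|\le Cr,\qquad
|(u_{k+1}^n-u_k^n,v-z)|\le Cr\big(r+|\delta_n|+R(v)\big).
\end{equation}
If in addition $\|u_k^n-z\|\le\sigma$, then
\begin{equation}\label{descent}
\|u_{k+1}^n-z\|^2+c\,r\,(r-\tau|\delta_n|)^+\le\|u_k^n-z\|^2+\gamma_n .
\end{equation}
\end{prop}

\begin{proof}
Abbreviate $u=u_k^n$, $i=i_k$, $d=\delta_{i,n}$, $G=G_i(u)$ and
$f=F_i(u)-y_i^n$, so that $\|f\|=r$ and $R_i(u)\le r+d$. Then
$u_{k+1}^n=u-g-p$, where $g=\omega_kG^*f$ and $p$ is the data-driven term. By
(H1) and (H3),
\[
\|g\|\le\omega_kL_Fr,\qquad
\|p\|\le\lambda_kL_MC_M^n\le\min\{\sigma,\kappa r^2\}\le\sqrt{\sigma\kappa}\,r .
\]
Splitting $v-z=(v-u)+(u-z)$ and using \eqref{cone}, we also get
\[
|(g,v-z)|\le\Omega r(1+\mu)\big(2R_i(u)+R_i(v)\big),\qquad
|(p,v-z)|\le2\sigma\kappa r^2 .
\]
These bounds prove \eqref{incr}.

Now let $e=u-z$ with $\|e\|\le\sigma$. By (H2), $\|Ge-f\|\le\mu(r+d)+d$, whence
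$(g,e)\ge\omega_k\big((1-\mu)r^2-(1+\mu)dr\big)$. Therefore
\begin{align*}
\|e-g-p\|^2-\|e\|^2
&\le-2(g,e)+2\|g\|^2+2\|p\|\big(\|e\|+\|p\|\big)\\
&\le-2\omega_kar^2+c\tau dr+4\sigma\kappa r^2 .
\end{align*}
If $r>\tau d$, then $\omega_k\ge\omega$, so the last line is at most
$-cr(r-\tau d)$, and \eqref{descent} follows. If $r\le\tau d$, then
$(r-\tau|\delta_n|)^+=0$. In case (a) the iterate does not move, and in case
(b) the last line is at most
$(c+4\sigma\kappa)\tau^2d^2=2\omega a\tau^2d^2\le\gamma_n$.
\end{proof}

By (H4), after discarding finitely many $n$ we have
$\|u_0-u^\dagger\|^2+K_n\gamma_n\le\sigma^2$. Induction on $k$ in
\eqref{descent} with $z=u^\dagger$ then shows that, on every path,
\begin{equation}\label{energy}
u_k^n\in B\quad(0\le k\le K_n),\qquad
c\sum_{k<K_n}r_k^n\,(r_k^n-\tau|\delta_n|)^+\le\sigma^2 .
\end{equation}
The same induction, started at any $\ell\le K_n$ with any $z\in\D$, gives
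\begin{equation}\label{trap}
\|u_{K_n}^n-z\|^2\le\|u_\ell^n-z\|^2+K_n\gamma_n
\quad\text{whenever the right side is at most }\sigma^2 .
\end{equation}

\subsection{Convergence for exact data}\label{sec:exact}

The following lemma is the core of the argument. It is deterministic, and it
serves for exact and noisy data alike.

\begin{lem}\label{lem:main}
Assume \textup{(H1)--(H4)} and fix an admissible path. Suppose that the strong
limit $x_k=\lim_{n\to\infty}u_k^n$ exists for every $k$. Then $u_{K_n}^n$
converges strongly to an element of $\D$.
\end{lem}

\begin{proof}
We have $x_k\in B$ and $r_k^n\to\rho_k:=R_{i_k}(x_k)$. Letting $n\to\infty$ in
the partial sums of \eqref{energy} and in \eqref{incr}, we obtain, for $v\in B$
and $z\in\D$,
\begin{equation}\label{limit}
\sum_{k\ge0}\rho_k^2\le C,\qquad
\|x_{k+1}-x_k\|\le C\rho_k,\qquad
|(x_{k+1}-x_k,v-z)|\le C\rho_k\big(\rho_k+R(v)\big).
\end{equation}

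Let $\ell\in T$ and $0\le i<P$. The $i$-th equation is drawn at step $\ell+i$
and $R_i$ is Lipschitz, so
\[
R_i(x_\ell)\le\rho_{\ell+i}+C\|x_{\ell+i}-x_\ell\|
\le C(\rho_\ell+\dots+\rho_{\ell+P-1}).
\]
Hence $\sum_{\ell\in T}R(x_\ell)^2<\infty$. Since
$\sum_{\ell\in T}1/\ell=\infty$, there is an infinite set $S\subset T$ along
which $\sqrt\ell\,R(x_\ell)\to0$. As $B$ is bounded, we may thin out $S$ so
that $x_\ell\rightharpoonup z$ along $S$. By \eqref{closed}, $z\in\D$.

For $m<\ell$, we apply \eqref{limit} with $v=x_\ell$, together with the
Cauchy--Schwarz bound $\sum_{k<\ell}\rho_k\le C\sqrt\ell$, to get
\begin{equation}\label{key}
\begin{split}
\|x_\ell-z\|^2
&=(x_m-z,x_\ell-z)+\sum_{k=m}^{\ell-1}(x_{k+1}-x_k,x_\ell-z)\\
&\le(x_m-z,x_\ell-z)+C\sum_{k\ge m}\rho_k^2+C\sqrt\ell\,R(x_\ell).
\end{split}
\end{equation}
For fixed $m$, the first and third terms tend to zero along $S$. The second
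tends to zero as $m\to\infty$. Thus $x_\ell\to z$ strongly along $S$.

Finally, fix $\ell\in S$ with $\|x_\ell-z\|<\sigma$. Then \eqref{trap} applies
for all large $n$ and yields
\[
\limsup_{n\to\infty}\|u_{K_n}^n-z\|\le\|x_\ell-z\|.
\]
Letting $\ell\to\infty$ in $S$ gives $u_{K_n}^n\to z$.
\end{proof}

As a first consequence we recover \cite[Theorem 1]{BMG}.

\begin{thm}\label{thm:exact}
Let $u_k$ be the iterates \eqref{method} for exact data, with $u_0\in B$.
Assume \textup{(H1)}, \textup{(H2)}, and \textup{(H3)} with zero noise for all
$k$. Then $u_k$ converges strongly to a $\D$-valued random variable on every
admissible path, hence almost surely, and also in mean square.
\end{thm}

\begin{proof}
Take $\delta_n=0$, $K_n=n$ and $u_k^n=u_k$. A step with zero residual does not
move the iterate, so (H4)(a) holds. Apply Lemma \ref{lem:main} with $x_k=u_k$,
then Lemma \ref{lem:paths} and bounded convergence.
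\end{proof}

\subsection{Regularization property}\label{sec:reg}

For noisy data it remains to produce the limits required in Lemma
\ref{lem:main}. This is the only use of (H5).

\begin{thm}\label{thm:main}
Assume \textup{(H1)--(H5)}.
\begin{itemize}
\item[(i)] Every subsequence of $\{u_{K_n}^n\}$ has a further subsequence,
chosen independently of the path, that converges strongly to an element of $\D$
on every admissible path. The limit may depend on the path.
\item[(ii)] If $\D=\{u^\dagger\}$, then $u_{K_n}^n\to u^\dagger$ strongly on
every admissible path.
\end{itemize}
In both cases the convergence holds almost surely and in mean square.
\end{thm}

\begin{proof}
By \eqref{energy} the iterates lie in $B$, where each $F_i$ is bounded. So the
numbers $\omega_kr_k^n$ are uniformly bounded, and (H3) gives
$\lambda_k\|M_{i_k}(u_k^n)-y_{i_k}^n\|\le\sigma/L_M$. By (H5), all increments
$u_{k+1}^n-u_k^n$ with $k<K_n$ therefore lie in one compact set $Q\subset U$.
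For fixed $k$ and all large $n$, the iterate $u_k^n$ thus lies in the compact
set $u_0+Q+\dots+Q$, with $k$ copies of $Q$.

This iterate depends on the path only through the word $(i_0,\dots,i_{k-1})$,
and there are countably many finite words. From any subsequence, a diagonal
argument therefore extracts a further one along which $u_k^n$ converges for
every $k$ and every path. Lemma \ref{lem:main}, applied to this subsequence,
proves (i).

For (ii), fix an admissible path. By (i), every subsequence of $\{u_{K_n}^n\}$
on this path has a further subsequence that converges to $u^\dagger$. Hence the
whole sequence converges to $u^\dagger$ on this path.

Almost sure convergence follows from Lemma \ref{lem:paths}. Since the iterates
stay in $B$, bounded convergence gives convergence in mean square.
\end{proof}

\section{Example}\label{sec:ex}

This section is not needed for the proofs. It shows that the interior starting
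point in (H4)(b) cannot be replaced by $u_0\in B$, for either reading in Remark
\ref{rem:noise}.

Let $U=\mathbb R^2$, $Y=\mathbb R$, $P=1$, $u^\dagger=0$, $\sigma=1$ and
$y^\dagger=2$. Put $M(s,t)=s$. On the unit disc $B$, let $F(s,t)=2+t/10$ and
let $G$ be the derivative of this affine function. For $n\ge2$, take
$\delta_n=1/n$, $y^n=2+\delta_n$ and $K_n=n$, so that \eqref{apriori} holds.
Conditions (H1), (H2), (H5) and the requirements on the constants in (H3) hold
with
\[
L_F=\tfrac1{10},\quad \mu=\tfrac12,\quad L_M=\omega=\Omega=1,\quad \tau=12,
\quad C_M^n=4,\quad C_\lambda^n=\tfrac1{64}.
\]
Start at the boundary point $u_0=(1,0)$, where $r_0^n=\delta_n$. Choose either
$(\omega_0,\lambda_0)=(0,\delta_n^2/64)$ or $(\omega_0,\lambda_0)=(1,0)$, and
let $\lambda_k=0$ for $k\ge1$. For both choices, the points
\[
u_1^n=\big(1+\lambda_0(1+\delta_n),\ \omega_0\delta_n/10\big)
\]
are distinct, lie outside $B$ and tend to $u_0$.

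Let $w=(3,0)$. Extend $F$ to a continuous function on $\mathbb R^2$, smooth
outside $B$, such that $F=0$ near $w$ and
\[
F(u_1^n)=y^n+13\delta_n,\qquad
\nabla F(u_1^n)=\frac{u_1^n-w}{13\delta_n}.
\]
For this it suffices to modify the affine function near $w$ and to add smooth
perturbations of height $O(\delta_n)$, supported in small disjoint discs about
the points $u_1^n$ that do not meet $B$. Let $G=F'$ outside $B$.

Since $r_1^n=13\delta_n>\tau\delta_n$, we have $\omega_1=1$ and $u_2^n=w$. As
$G(w)=0$, the iteration stays there. Thus $u_{K_n}^n=w$ for every $n$, and $w$
is not a solution.

\section{Conclusion}\label{sec:con}

Under (H1)--(H5), the regularization property of the SDBLI method follows from
the one-step estimates, a diagonal extraction and the telescoping estimate
\eqref{key}. The law of the indices is used only in Lemma \ref{lem:paths}. Both
theorems therefore hold for any sampling scheme whose paths are almost surely
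admissible, such as the cyclic order $i_k=k\bmod P$, or independent sampling
from a fixed distribution with positive weights. The argument is qualitative
and gives no rate of convergence.

\begin{thebibliography}{99}

\bibitem{ABOS} A. Aspri, S. Banert, O. \"Oktem and O. Scherzer,
\emph{A data-driven iteratively regularized Landweber iteration},
Numer. Funct. Anal. Optim. 41 (2020), 1190--1227.

\bibitem{BMG} H. Bajpai, G. Mittal and A. K. Giri,
\emph{Stochastic data-driven Bouligand Landweber method for solving non-smooth
inverse problems}, arXiv:2402.04772 (2024).

\bibitem{BMG2} H. Bajpai, G. Mittal and A. K. Giri,
\emph{Damped stochastic mirror descent for non-smooth ill-posed problems in
Banach space}, arXiv:2610.38258 (2026).

\bibitem{BD} J. P. Boyle and R. L. Dykstra,
\emph{A method for finding projections onto the intersection of convex sets in
Hilbert spaces}, in: Advances in Order Restricted Statistical Inference,
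Lecture Notes in Statistics 37, Springer, 1986, 28--47.

\bibitem{CN} C. Clason and V. H. Nhu,
\emph{Bouligand--Landweber iteration for a non-smooth ill-posed problem},
Numer. Math. 142 (2019), 789--832.

\bibitem{GJ} R. Gu and Q. Jin,
\emph{On a posteriori stopping rules of adaptive stochastic heavy ball method
for ill-posed problems}, arXiv:2605.13144 (2026).

\bibitem{HLS} M. Haltmeier, A. Leit\~ao and O. Scherzer,
\emph{Kaczmarz methods for regularizing nonlinear ill-posed equations I:
convergence analysis}, Inverse Probl. Imaging 1 (2007), 289--298.

\bibitem{HNS} M. Hanke, A. Neubauer and O. Scherzer,
\emph{A convergence analysis of the Landweber iteration for nonlinear ill-posed
problems}, Numer. Math. 72 (1995), 21--37.

\bibitem{JZZ} B. Jin, Z. Zhou and J. Zou,
\emph{On the convergence of stochastic gradient descent for nonlinear ill-posed
problems}, SIAM J. Optim. 30 (2020), 1421--1450.

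\bibitem{Jo} L. K. Jones,
\emph{On a conjecture of Huber concerning the convergence of projection pursuit
regression}, Ann. Statist. 15 (1987), 880--882.

\bibitem{MCB} \'I. D. L. Melo, J. X. da Cruz Neto and J. M. M. de Brito,
\emph{Strong convergence of alternating projections},
J. Optim. Theory Appl. 194 (2022), 306--324.

\bibitem{RSW} R. R. Real, S. Schwab and F. Werner,
\emph{A batched discrepancy principle for stochastic Landweber--Kaczmarz
iteration and its application to EIT}, arXiv:2611.24333 (2026).

\bibitem{Th} D. K. Thimm,
\emph{Most iterations of projections converge}, arXiv:2311.04663 (2023).

\end{thebibliography}

\end{document}
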